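# Building up a tall linear program in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$ constraints of a linear program over the cube $[-1,1]^m$ arrive one at a time, and each may depend on the earlier answers. After every arrival we must return a point that satisfies all constraints received so far and whose normalized objective value is within $\gamma$ of the optimum. We give a randomized barrier method that does so with high probability, as long as the feasible region contains a ball of radius $\varepsilon$. It uses $\tilde O(nm\kappa+m^5\kappa^5)$ real operations in total, where $\kappa=\ln(5m/\varepsilon)+1/\gamma$. For $n\ge m^4$ and fixed $\gamma$, this is the time needed to read the dense constraint matrix, up to factors polylogarithmic in $n/\varepsilon$. The method extends to convex quadratic constraints. Under the orthogonal vectors hypothesis, the power of $1/\gamma$ in the leading term cannot be lowered, and no comparable bound is possible if constraints may also be deleted.

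*Keywords:* linear programming; build-up method; incremental algorithm; barrier function; cutting plane method

## 1. Introduction

Interior point methods, which go back to Karmarkar [12], are usually analyzed for a linear program that is given in full. In many applications, however, the constraints are generated one at a time, in response to the current solution. Den Hertog, Roos and Terlaky [8] showed that the long-step logarithmic barrier method can build up its system of constraints during the run, with no loss in the worst-case number of Newton iterations. Their method leaves one cost untouched. At each iterate every constraint outside the current subsystem is *priced*, that is, its slack is computed. With $m$ variables and $n\gg m$ constraints, this takes $nm$ operations per iterate. We ask whether building up can also be essentially free in terms of arithmetic operations.

A first line of work reduces the cost of pricing when all constraints are known in advance. Clarkson [7] needs an expected $O(m\log n)$ scans of the constraints, and Lee and Sidford [13] need about $\sqrt m$ scans per digit of accuracy. Van den Brand, Lee, Sidford and Song [5] avoid most scans and obtain $nm+m^3$ operations, up to logarithmic factors. This was improved to $nm+m^{2.5}$ in [4]. These nearly linear algorithms follow the central path of one fixed problem.

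A second line consists of the cutting plane methods, such as [15] and [10], which do accept new constraints at any time. While the feasible region contains a ball of radius $\varepsilon$, they generate $O(m\ln(m/\varepsilon))$ iterates. But each iterate has to be checked against all earlier constraints, at a total cost of $O(nm^2\ln(m/\varepsilon))$. We know of no better earlier bound for maintaining a feasible point of a general growing system.

Faster incremental algorithms exist for special problems. Chen et al. [6] treat minimum cost flows. Bhattacharya, Kiss and Saranurak [3] treat packing and covering problems, with a polynomial dependence on the inverse accuracy. Jiang, Peng and Weinstein [11] treat least squares regression.

In this note we give a randomized build-up method for general linear programs over a cube. While the feasible region contains a ball of radius $\varepsilon$, it maintains an exactly feasible, $\gamma$-optimal point, with $\tilde O(nm\kappa+m^5\kappa^5)$ operations in total. Here $\kappa=\ln(5m/\varepsilon)+1/\gamma$. For fixed $\gamma$, and ignoring logarithms, this improves on the cutting plane bound when $n>m^3$ and is optimal when $n\ge m^4$. In the latter range, answering after each of the $n$ arrivals costs about as much as reading the final problem once.

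The analysis rests on the effect of added constraints on the barrier function. We put a random sample of the constraints into the barrier, with total weight about $m$. Between any two iterates, the squared relative changes of *all* slacks then sum to at most $2n/m$ times the drop in the optimal barrier value, whatever cuts were added in between. Such drops telescope, as in [8]. Hence the average slack changes rarely, and need only rarely be recomputed.

Several tools are borrowed. The combination of volumetric and logarithmic barriers is due to Vaidya and Atkinson [16], and a related function drives the cutting plane method of [14]. Sampling of constraints goes back to [7], and its robustness against adaptive input is studied in [2]. Large slack changes are detected by sketches over dyadic time windows in [5], and by searching a tree of sketches in [9]. What is new is the stability estimate under arbitrary cuts, which makes these data structures usable off a central path.

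Section 2 introduces the barrier function, and Section 3 the pricing scheme. Section 4 states the build-up strategy, analyzes its complexity, and gives the conditional lower bounds.

We write $\|\cdot\|$ for the $l_2$ norm and $C$ for the cube $[-1,1]^m$. The notation $\tilde O$ hides powers of $\ln(nm\kappa)$. We work with real numbers. Arithmetic operations, comparisons, square roots, logarithms and coin tosses have unit cost.

## 2. Properties of approximate centers

After $k\le n$ arrivals the problem is

$$(\mathrm D_k)\qquad \max\{b^{\mathrm T}y:\ y\in C,\ s_i(y)\ge0,\ i=1,\dots,k\},$$

where $\|b\|_1\le1$. In the *linear case* $s_i(y)=c_i-a_i^{\mathrm T}y$. In the *quadratic case* each $s_i$ is a concave polynomial of degree at most two. No $s_i$ is identically zero. We denote by $d$ the number of coefficients of a constraint, so $d=m+1$ or $d=(m+1)(m+2)/2$, respectively.

The vector $b$ and the numbers $n\ge2$ and $\varepsilon,\gamma\in(0,1]$ are given in advance. We call $(\mathrm D_k)$ *wide* if its feasible region contains a ball of radius $\varepsilon$. Put

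$$\kappa=\ln\frac{5m}{\varepsilon}+\frac1\gamma,\qquad \mu=\frac{\gamma}{7m},\qquad \beta=\frac1{400\kappa},\qquad T=\frac m{\beta^2},\qquad \Gamma=17m\kappa .$$

A further parameter $\omega>0$ is chosen in Section 4.

Throughout this section $(\mathrm D_k)$ is wide. A *subsystem* is a pair $(Q,R)$. Here $R\subseteq\{1,\dots,k\}$, and $Q$ is a family of nonzero affine functions, called cuts, that are nonnegative on the feasible region. We require that $Q$ contain the $2m$ functions $1\pm y_j$, and that

$$|Q|\le T,\qquad \omega|R|\le 3m. \tag{1}$$

The barrier function of the subsystem is

$$f(y)=\frac{b^{\mathrm T}y}{\mu}-V(y)+\beta^2\sum_{h\in Q}\ln h(y)+\omega\sum_{i\in R}\ln s_i(y),$$

where

$$V(y)=\tfrac12\ln\det H(y),\qquad H(y)=\sum_{h\in Q}\frac{\nabla h\,\nabla h^{\mathrm T}}{h(y)^2}.$$

Its domain is the open convex set on which all $h\in Q$ and all $s_i$, $i\in R$, are positive. Let $\varphi=\sup f$. A point $y$ is an *approximate center* if $f(y)\ge\varphi-\beta/32$.

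Multiplying $h$ or $s_i$ by a positive number only adds a constant to $f$, and has no effect on the algorithm. In the analysis we therefore scale every $h$ and every $s_i$ to have maximum $1$ on $C$.

We measure the change of the $i$-th slack by

$$\delta_i(y,y')=\left(\frac{s_i(y')-s_i(y)}{s_i(y')+s_i(y)}\right)^2$$

if both slacks are positive, and by $\delta_i(y,y')=1$ otherwise. Thus $0\le\delta_i\le1$.

**Lemma 1.** *Let $y\ne y'$ lie in the domain of $f$, let $z=(y+y')/2$, and define $x_h=(h(y')-h(y))/(h(y')+h(y))$ for $h\in Q$. Then*

$$2f(z)-f(y)-f(y')\ \ge\ \frac{\|x\|_\infty^4}{\|x\|^2}+\beta^2\|x\|^2+\omega\sum_{i\in R}\delta_i(y,y').$$

*In particular, $f$ is concave.*

**Proof.** We have $h(y')=(1+x_h)h(z)$ and $h(y)=(1-x_h)h(z)$. Hence

$$2\ln h(z)-\ln h(y)-\ln h(y')=-\ln(1-x_h^2)\ge x_h^2.$$

Since $s_i$ is concave, the corresponding expression for $s_i$ is at least $\delta_i(y,y')$.

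It remains to treat $V$. By the Cauchy–Binet formula, $\det H(\cdot)=\sum_I\lambda_I\prod_{h\in I}h(\cdot)^{-2}$, where $I$ runs over the $m$-subsets of $Q$ and $\lambda_I\ge0$. Normalize the terms of this sum at $z$ to probabilities $\pi_I$. By the matrix determinant lemma,

$$\sum_{I\ni h}\pi_I=\sigma_h:=\frac{\nabla h^{\mathrm T}H(z)^{-1}\nabla h}{h(z)^2}.$$

Jensen's inequality gives

$$V(y')-V(z)=\tfrac12\ln\sum_I\pi_I\prod_{h\in I}(1+x_h)^{-2}\ge-\sum_h\sigma_h\ln(1+x_h).$$

Adding the analogous inequality for $y$ yields $V(y)+V(y')-2V(z)\ge\sum_h\sigma_hx_h^2$.

With $e=(y'-y)/2$ we have $x_h=\nabla h^{\mathrm T}e/h(z)$ and $\|x\|^2=e^{\mathrm T}H(z)e>0$. So $x_h^2\le\sigma_h\|x\|^2$ by the Cauchy–Schwarz inequality. Therefore $\sum_h\sigma_hx_h^2\ge\|x\|_\infty^4/\|x\|^2$. □

**Lemma 2.** *Let $y^\circ$ be the center of a feasible ball of radius $\varepsilon$. Then $\varphi\le1/\mu$, and $f(y)\ge1/\mu-\Gamma$ whenever $\|y-y^\circ\|\le\varepsilon/2$.*

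**Proof.** The cuts $1\pm y_j$ give $H\succeq I$, so $V\ge0$. All $\ln h$ and $\ln s_i$ are nonpositive, and $|b^{\mathrm T}y|\le1$. This proves the first claim.

If $\|y-y^\circ\|\le\varepsilon/2$, then the ball of radius $\varepsilon/2$ around $y$ is feasible. Thus $\|\nabla h\|\le2h(y)/\varepsilon$, and $\operatorname{tr}H(y)\le4m/(\beta\varepsilon)^2$. It follows that $V(y)\le m\ln(2/(\beta\varepsilon))$.

Let $w$ maximize $s_i$ on $C$, and put $\lambda=\varepsilon/(4\sqrt m)$. The point $y-\lambda(w-y)$ is feasible, so concavity gives $s_i(y)\ge\lambda/(1+\lambda)\ge\varepsilon/(5m)$. The same holds for each cut. By (1),

$$f(y)\ge\frac1\mu-\frac{14m}{\gamma}-5m\ln\frac{5m}\varepsilon-m\ln(400\kappa).$$

Since $\kappa\ge1+\ln5$, we have $\ln(400\kappa)\le3\kappa$, and the second claim follows. □

**Lemma 3.** *If $y$ is an approximate center and $y^*$ is feasible for $(\mathrm D_k)$, then $b^{\mathrm T}y\ge b^{\mathrm T}y^*-\gamma$.*

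**Proof.** At $z=(y+y^*)/2$, every $h\in Q$ and every $s_i$, $i\in R$, has at least half its value at $y$. In particular $H(z)\preceq4H(y)$. Using (1),

$$\frac\beta{32}\ge f(z)-f(y)\ge\frac{b^{\mathrm T}(y^*-y)}{2\mu}-5m\ln2 .$$

Hence $b^{\mathrm T}(y^*-y)\le7m\mu=\gamma$. □

The next lemma describes the effect of adding constraints. The added cuts may be arbitrarily deep.

**Lemma 4.** *Let $(Q,R)$ and $(Q',R')$ be subsystems with $Q\subseteq Q'$ and $R\subseteq R'$. Let $\varphi,\varphi'$ be their optimal barrier values and $y,y'$ approximate centers. If $g(y)\le0$ for some $g\in Q'$, then*

$$\varphi-\varphi'\ \ge\ \frac\beta{16}+\omega\sum_{i\in R}\delta_i(y,y').$$

**Proof.** Let $f,f'$ be the two barrier functions, and let $H$ refer to $Q$. The point $y'$ lies in the domain of $f$. Moreover $g\notin Q$ and $y'\neq y$. Define $x$ and $z$ as in Lemma 1, and put

$$A=\frac{\|x\|_\infty^4}{\|x\|^2}+\beta^2\|x\|^2,\qquad B=f(y')-f'(y').$$

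Since $f(z)\le\varphi$, Lemma 1 gives

$$2\varphi\ge\Big(\varphi-\frac\beta{32}\Big)+\Big(\varphi'-\frac\beta{32}\Big)+B+A+\omega\sum_{i\in R}\delta_i(y,y').$$

So it suffices to show that $A+B\ge\beta/8$. Put

$$\Delta=(y'-y)^{\mathrm T}H(y')(y'-y)=\sum_{h\in Q}\Big(\frac{2x_h}{1+x_h}\Big)^2 .$$

From $0<g(y')\le\nabla g^{\mathrm T}(y'-y)$ we get $g(y')^2\le\Delta\,\nabla g^{\mathrm T}H(y')^{-1}\nabla g$. The additional logarithmic terms of $f'$ are nonpositive, and every additional cut increases $\det H$. Hence

$$B\ge\tfrac12\ln\Big(1+\frac{\nabla g^{\mathrm T}H(y')^{-1}\nabla g}{g(y')^2}\Big)\ge\tfrac12\ln\Big(1+\frac1\Delta\Big)>0 .$$

If $\|x\|_\infty\ge\frac12$, then $A\ge2\beta\|x\|_\infty^2\ge\beta/2$. If $\|x\|^2\ge1/(8\beta)$, then $A\ge\beta/8$. In the remaining case $\Delta\le16\|x\|^2<2/\beta$, so $B\ge\frac12\ln(1+\beta/2)\ge\beta/8$. □

We need approximate centers on a fixed grid. Put

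$$\rho=\frac{\beta\varepsilon}{400\Gamma},\qquad Y=C\cap\frac{\rho}{m}\,\mathbb Z^m.$$

Then $|Y|\le(3m/\rho)^m$ and $\ln(m/\rho)=O(\kappa)$. The following lemma is proved in the Appendix.

**Lemma 5.** *A deterministic procedure $\mathrm{CENTER}(Q,R)$ finds an approximate center in $Y$ with $O(m\kappa(m^2T+d|R|))$ operations.*

## 3. The pricing scheme

In this section $y_0,y_1,\dots$ is an arbitrary sequence of points, with indices at most $T$. When $y_t$ is presented, the first $n_t$ constraints are known, where $0=n_0\le n_1\le\dots\le n$. We want to find all $i\le n_t$ with $s_i(y_t)\le0$, without evaluating every slack.

Let $J=\lceil\log_2(T+1)\rceil$ and $\theta=1/(4J)$. For $0\le j<J$, a *window of level $j$* is an interval $[u,u+2^j]$ with $u$ a multiple of $2^j$. Every subinterval of $[0,T]$ with integer endpoints is a concatenation of at most $2J$ windows.

For each constraint we store the step $\tau_i$ at which it was last refreshed, and the slack $\hat s_i=s_i(y_{\tau_i})$. We also keep index sets $L_0,\dots,L_{J-1}$. These are initially empty, and so is $W_0$. For $t\ge1$, the procedure $\mathrm{PRICE}(t)$ does the following.

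(a) For each window $[u,t]$ ending at $t$, of level $j$ say, mark all $i\in L_j$ with $|s_i(y_t)-s_i(y_u)|>\theta\hat s_i$.

(b) Mark all $i\in W_{t-1}$, and all $i$ with $n_{t-1}<i\le n_t$.

(c) *Refresh* each marked $i$: remove it from all $L_j$, and set $\tau_i=t$ and $\hat s_i=s_i(y_t)$. Let $W_t$ be the set of marked $i$ with $\hat s_i\le0$.

(d) For each $j$ such that $2^j$ divides $t$, insert into $L_j$ all missing $i$ with $\hat s_i>0$. Return $W_t$.

**Lemma 6.** *After step $t$ we have $W_t=\{i\le n_t: s_i(y_t)\le0\}$. Every other $i\le n_t$ satisfies $\hat s_i>0$ and*

$$|s_i(y_u)-\hat s_i|\le\tfrac12\hat s_i\qquad(\tau_i\le u\le t). \tag{2}$$

**Proof.** By (b), an index with $\hat s_i\le0$ is refreshed at the next step. So after step $t$ the indices with $\hat s_i\le0$ are those of $W_t$, and for them $s_i(y_t)=\hat s_i$.

Now let $\hat s_i>0$, and consider a window of level $j$ inside $[\tau_i,t]$. By (d), $i$ belonged to $L_j$ when this window was tested in (a). It was not marked, so its slack changed by at most $\theta\hat s_i$ over the window. Summing over at most $2J$ windows gives (2). In particular $s_i(y_t)>0$. □

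To carry out (a) quickly we use random projections. We recall the following result from [1].

**Lemma 7.** *Let $z_1,\dots,z_n$ be independent and uniform in $\{\pm1/\sqrt r\}^r$. For every fixed $v\in\mathbb R^n$, with probability at least $1-2e^{-r/24}$,*

$$\tfrac12\|v\|^2\le\Big\|\sum_iv_iz_i\Big\|^2\le\tfrac32\|v\|^2 .$$

Take $r=\lceil24\ln(48Tn^2)\rceil$. Write $s_i(y)=g_i^{\mathrm T}\psi(y)$, where $\psi(y)\in\mathbb R^d$ is the vector of monomials. Place the indices $1,\dots,n$ at the leaves of a binary tree of depth $\lceil\log_2n\rceil$, with fewer than $4n$ nodes. For each level $j$ and each node $\nu$ we maintain the $r\times d$ matrix

$$M_{j\nu}=\sum_{i\in L_j\text{ below }\nu}\frac{z_ig_i^{\mathrm T}}{\hat s_i}.$$

A window $[u,t]$ of level $j$ is tested from the root downward. A node $\nu$ *passes* if

$$\|M_{j\nu}(\psi(y_t)-\psi(y_u))\|^2\ge\theta^2/2 .$$

Only the children of passing nodes are examined. At a passing leaf, the condition in (a) is checked directly.

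The cost depends on the quantity

$$X_N=\sum_{\text{windows }[u,t]\subseteq[0,N]}\ \ \sum_{i\le n_u}\delta_i(y_u,y_t).$$

**Lemma 8.** *Suppose that the points, the constraints and the numbers $n_t$ are independent of the $z_i$. Put $\Lambda=\ln(nT)$. With probability at least $1-1/(3n)$, the tree search marks exactly the indices required by (a), and for every $N$ the first $N$ steps take*

$$O\big(d\,(T\Lambda+n\Lambda^3+X_N\Lambda^5)\big)$$

*operations.*

**Proof.** Consider the exact procedure (a)–(d), which does not involve the $z_i$. For a window $[u,t]$ of level $j$, let $v_i=(s_i(y_t)-s_i(y_u))/\hat s_i$ if $i\in L_j$ at the time of the test, and $v_i=0$ otherwise. Let $v^\nu$ be the restriction of $v$ to the leaves below $\nu$.

There are at most $2T$ windows. So Lemma 7 holds for all the vectors $v^\nu$, except with probability at most $16Tne^{-r/24}\le1/(3n)$. Assume that it does. If $|v_i|>\theta$, then every node on the path to $i$ passes. By induction on $t$, the implementation therefore reproduces the exact procedure.

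For $i\in L_j$ we have $\tau_i\le u<t$. Hence $i\le n_u$, and $0<s_i(y_u)\le\frac32\hat s_i$ by (2). This gives $\sqrt{\delta_i(y_u,y_t)}\ge|v_i|/(3+|v_i|)$, and so

$$\min\{1,v_i^2\}\le16\,\delta_i(y_u,y_t).$$

A passing node has $\|v^\nu\|^2\ge\theta^2/3$. The sum of $\min\{1,v_i^2\}$ over its leaves is then also at least $\theta^2/3$. Nodes of equal depth have disjoint sets of leaves, so at most $48\theta^{-2}\sum_{i\le n_u}\delta_i(y_u,y_t)$ of them pass. Examining a node costs $O(rd)$, and $r$, $J$ and $\log n$ are $O(\Lambda)$. All searches together thus cost $O(d(T\Lambda+X_N\Lambda^4))$.

The same count shows that (a) marks $O(J^2X_N)$ indices in total. Each $i\in W_{t-1}$ has $\delta_i(y_{t-1},y_t)=1$, so (b) marks at most $n+X_N$ indices. A refresh causes at most one deletion and one later insertion at each level, the pending insertions being kept in linked lists. Each of these changes $O(\log n)$ matrices. So a refresh costs $O(d\Lambda^3)$. Finally, initializing the matrices costs $O(nd\Lambda^2)$. □

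## 4. The build-up strategy

Every arriving constraint is put into $R$ with probability $p$, where

$$G=\ln(3n)+2m\ln\frac{3m}\rho,\qquad p=\min\Big\{1,\frac{16mG}{\beta n}\Big\},\qquad\omega=\frac m{pn}.$$

The iterate stays where it is until some slack fails to be positive. Then we add a cut and recenter, and we repeat this until all slacks are positive. The algorithm is as follows.

**Incremental Build-Up Algorithm**

```
Input: m, n, b, ε, γ.
begin
  Q := the 2m cuts that define the cube;  R := ∅;
  t := 0;  y_0 := CENTER(Q, R);
  for k := 1 to n do
    begin
      receive s_k;  with probability p add k to R;
      if s_k(y_t) ≤ 0 then W := {k} else W := ∅;
      while W ≠ ∅ do
        begin
          i := min W;
          add to Q the linearization of s_i at y_t;
          if |Q| > T then stop;
          t := t + 1;  n_t := k;
          y_t := CENTER(Q, R);
          W := PRICE(t)
        end;
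      answer y_t
    end
end.
```

In the linear case the added cut is the constraint itself. In the quadratic case it is valid by concavity. The algorithm also stops if CENTER fails, or if the operation count exceeds the bound of Theorem 1 below. On stopping, it reports that the current problem is not wide.

The constraint $s_k$ may be chosen in any way on the basis of the earlier constraints and answers. The next lemma shows that the sample is nevertheless representative.

**Lemma 9.** *With probability at least $1-2/(3n)$, we always have $\omega|R|\le3m$, and for all $y,y'\in Y$ and all $k$ reached,*

$$\frac m{2n}\sum_{i\le k}\delta_i(y,y')\le\frac\beta{16}+\omega\sum_{i\in R,\ i\le k}\delta_i(y,y'). \tag{3}$$

**Proof.** This is trivial if $p=1$. Otherwise $\omega G=\beta/16$ and $pn\ge G$. Markov's inequality for $e^{|R|}$ shows that $|R|>3pn$ has probability at most $e^{(e-4)pn}\le e^{-G}\le1/(3n)$.

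Fix $y,y'\in Y$, and let $\xi_i$ indicate that $i\in R$. The number $\delta_i=\delta_i(y,y')\in[0,1]$ is determined before $\xi_i$ is drawn. Conditionally on the past,

$$\mathbb E\,e^{-\xi_i\delta_i}=1-p(1-e^{-\delta_i})\le e^{-p\delta_i/2}.$$

So $\exp\big(\sum_{i\le k}(p/2-\xi_i)\delta_i\big)$ is a nonnegative supermartingale starting at $1$. It ever exceeds $e^G$ with probability at most $e^{-G}\le1/(3n|Y|^2)$. Outside an event of probability $1/(3n)$ we thus have

$$\frac p2\sum_{i\le k}\delta_i\le G+\sum_{i\le k}\xi_i\delta_i$$

for all pairs and all $k$. Multiplying by $\omega$ gives (3). □

**Theorem 1.** *In both the linear and the quadratic case, the Incremental Build-Up Algorithm changes its answer $O(m\kappa^2)$ times and uses*

$$O\big(nd\,\kappa\ln^6(nm\kappa)+m^4d\,\kappa^5\ln n\big)$$

*operations in total. With probability at least $1-1/n$, every answer is feasible for the current problem, and every wide problem $(\mathrm D_k)$ receives an answer whose objective value is within $\gamma$ of its optimum.*

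**Proof.** Define the *ideal run* by replacing PRICE with direct evaluation of all slacks and ignoring the operation count. This run, including the constraints chosen in response to it, is independent of the vectors $z_i$. So with probability at least $1-1/n$ the conclusions of both Lemma 8 and Lemma 9 hold for it. Assume that they do.

By Lemmas 6 and 8 and induction, the actual run produces the same sets $W$, the same answers and the same constraints as the ideal run, unless it is stopped by the operation count. An answer is given only when $W$ is empty, so every answer is feasible.

Let $(\mathrm D_k)$ be wide, and consider the run through the processing of $s_k$. Each pair $(Q,R)$ passed to CENTER is a subsystem of $(\mathrm D_k)$, so CENTER succeeds. Let $\varphi_t$ be the optimal barrier value when $y_t$ is computed. For $u<t$, the cut added at $y_u$ is nonpositive there and is present at step $t$. Hence Lemma 4 applies to steps $u$ and $t$.

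In particular, $\varphi_t$ drops by at least $\beta/16$ per step. By Lemma 2 the total drop is at most $\Gamma$, so

$$t\le16\Gamma/\beta=0.68\,T .$$

After the next cut we have $|Q|\le2m+t+1\le T$. Thus the test on $|Q|$ never stops the algorithm, and the inner loop terminates. By Lemma 3 the answer is within $\gamma$ of the optimum.

It remains to count the operations of this part of the run. Combining Lemma 4 with (3) gives, for all $u<t$,

$$\sum_{i\le n_u}\delta_i(y_u,y_t)\le\frac{2n}m(\varphi_u-\varphi_t). \tag{4}$$

Over the windows of one level, the right-hand sides of (4) telescope. Therefore

$$X_N\le J\cdot\frac{2n}m\,\Gamma=34Jn\kappa .$$

By Lemma 8, all pricing costs $O(nd\kappa\Lambda^6+dT\Lambda)$.

Next, $G=O(m\kappa+\ln n)$, so $|R|\le3pn=O(m^2\kappa^2\ln n)$. Since $T=O(m\kappa^2)$ and $d>m$, Lemma 5 shows that a call of CENTER costs $O(m^3d\kappa^3\ln n)$. All calls together cost $O(m^4d\kappa^5\ln n)$. Reading and checking the arriving constraints costs $O(nd)$.

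So, with a suitable constant in the stated bound, the operation count does not stop the algorithm while the problem is wide. In all other circumstances the two bounds of the theorem are enforced by the stopping rules. □

For $\gamma=1$, Theorem 1 maintains a feasible point with only polylogarithmic dependence on $1/\varepsilon$. This also gives high-accuracy optimization in the usual cutting plane setting, where a large pool of explicit constraints is combined with a separation routine.

**Theorem 2.** *Let $K$ be a closed convex set given by a separation oracle. Suppose that the intersection of $K$ with the feasible region of $(\mathrm D_n)$ contains a ball of radius $\varepsilon$, and put $L=\ln(5m/\varepsilon)$. With probability at least $1-1/n$, a point of this intersection that maximizes $b^{\mathrm T}y$ to within $\varepsilon$ can be found with $O(mL^2)$ oracle calls and $\tilde O(ndL+m^4dL^5)$ other operations.*

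**Proof.** We may assume $b\ne0$. Run the algorithm with $\gamma=1$, with radius $\varepsilon^2/2$, and with room for $n+\lceil T\rceil$ constraints. First insert the explicit constraints. Then pass each answer $y$ to the oracle. If $y\notin K$, insert the separating inequality. Otherwise record $y$ and insert the constraint $b^{\mathrm T}z\ge b^{\mathrm T}y$ on the variable $z$. Each such insertion enlarges $Q$, so the algorithm stops after at most $T$ of them.

Let $y^*$ be optimal, and contract the given ball toward $y^*$ by the factor $\varepsilon/2$. We obtain a ball of radius $\varepsilon^2/2$ in the intersection, on which the objective is at least $b^{\mathrm T}y^*-\varepsilon$. If no recorded point reached this value, the ball would satisfy all inserted constraints. On the event of Theorem 1 the algorithm could then not have stopped. □

Finally we show that two restrictions in Theorem 1 are inherent. We use the *orthogonal vectors hypothesis*, in the following form. Fix $0<\alpha\le1$ and $\zeta>0$. Let $U,U'\subseteq\{0,1\}^\ell$, with $|U|=N$, $|U'|=\lceil N^\alpha\rceil$ and $\ell=\lceil\ln^2N\rceil$. Then no randomized algorithm decides in time $O(N^{1+\alpha-\zeta})$ whether $u^{\mathrm T}v=0$ for some $u\in U$ and $v\in U'$. This follows from the randomized strong exponential time hypothesis [17].

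**Theorem 3.** *Assume the orthogonal vectors hypothesis for the machine model used, and fix $0<\zeta<1$. Then the following hold already in the linear case.*

*(i) No algorithm gives the answers guaranteed by Theorem 1 in total time $(n\gamma^{-1+\zeta}+\gamma^{-O(1)})\,(m\ln(n/\varepsilon))^{O(1)}$.*

*(ii) If constraints may be both inserted and deleted, no algorithm distinguishes an infeasible problem from a wide one after each of $n$ updates in total time $n^{2-\zeta}(m\ln(n/\varepsilon))^{O(1)}$.*

**Proof.** We may assume $0\notin U$. Use variables $(x,\xi)\in[-1,1]^{\ell+1}$, and maximize $\xi$. Insert $x\ge0$, and $u^{\mathrm T}x\ge\frac12$ for each $u\in U$.

For $v\in U'$, let $P_v(x)$ be the sum of the $x_l$ with $v_l=0$, so that $0\le P_v\le\ell$ on the feasible region. If $v$ is orthogonal to some $u\in U$, then $P_v\ge\frac12$ on this region. Otherwise $x=v$ is feasible, and $P_v(v)=0$.

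For (i), put $M=2\ell(|U'|+1)$. For $j=1,\dots,|U'|$, take the $j$-th vector $v$ of $U'$ and insert

$$M\xi\le-j\ell-P_v(x).$$

Each of these constraints implies its predecessors. All problems are wide for $\varepsilon=\frac14$, since the box $[\frac12,1]^\ell\times[-1,-\frac12]$ remains feasible.

After the $j$-th insertion, the optimum is at most $-(j\ell+\frac12)/M$ if $v$ has an orthogonal partner, and equals $-j\ell/M$ otherwise. An answer with $\gamma=1/(4M)$ separates the two cases. The total time would be $N^{1+\alpha-\alpha\zeta+o(1)}+N^{O(\alpha)}$, which contradicts the hypothesis for small $\alpha$.

For (ii), take $\alpha=1$. For each $v\in U'$, insert the constraint $P_v(x)\le\frac14$ and then delete it. While it is present, the problem is infeasible if $v$ has an orthogonal partner, and is wide for $\varepsilon=1/(8\ell)$ otherwise. The total time would be $N^{2-\zeta+o(1)}$, again a contradiction. □

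## Appendix: Computation of an approximate center

We prove Lemma 5 by means of Vaidya's method [15]. Given a separation oracle for a convex subset of $C$, this method makes $O(m\ln(m/\rho))$ oracle calls, with $O(m^3)$ further operations per call. It either finds a point of the set, or correctly concludes that the set contains no ball of radius $\rho$.

CENTER runs this method and answers every query $w$ by a half-space. If $w\notin C$, it uses a violated bound of $C$. Otherwise it rounds $w$ toward zero, by bisection, to a point $\tilde w\in Y$. Then $\|w-\tilde w\|\le\rho$. It chooses a vector $g$ as follows.

- If $\tilde w$ is outside the domain of $f$, then $g$ is the gradient at $\tilde w$ of some $h\in Q$ or $s_i$, $i\in R$, that is nonpositive there.
- If $\tilde w$ is in the domain, then $\tilde w$ is recorded and $g=\nabla f(\tilde w)$.

The answer is $\{z:g^{\mathrm T}(z-w)\ge0\}$. If $g=0$, the run ends. For a wide problem this happens only at the maximizer of $f$. CENTER returns the recorded point with the largest value of $f$, and fails if there is none.

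Suppose that no recorded point is an approximate center. Choose $\bar y$ with $f(\bar y)\ge\varphi-\beta/64$, and put $\lambda=\beta/(64\Gamma)$. By concavity and Lemma 2, for $\|y-y^\circ\|\le\varepsilon/2$,

$$f((1-\lambda)\bar y+\lambda y)\ge(1-\lambda)\Big(\varphi-\frac{\beta}{64}\Big)+\lambda(\varphi-\Gamma)\ge\varphi-\frac{\beta}{32} .$$

So the approximate centers contain a ball of radius $\lambda\varepsilon/2\ge3\rho$. At every query in $C$, concavity shows that this ball lies in $\{z:g^{\mathrm T}(z-\tilde w)\ge0\}$. Hence the concentric open ball of radius $2\rho$ lies in every returned half-space, and contains no query point. The answers are thus those of a separation oracle for this ball. The method would conclude that it contains no ball of radius $\rho$, a contradiction.

Evaluating $f$ and $\nabla f$ takes $O(m^2T+d|R|)$ operations, and there are $O(m\kappa)$ queries. This proves Lemma 5. □
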